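\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}

\newtheorem{Theorem}{Theorem}
\newtheorem{Corollary}{Corollary}
\newtheorem{Proposition}{Proposition}
\newtheorem{Definition}{Definition}
\newtheorem{Example}{Example}
\newtheorem{Lemma}{Lemma}[section]

\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\eps}{\epsilon}
\newcommand{\nmin}{n_{\min}}
\newcommand{\KL}{\mathrm{KL}}

\begin{document}
\title{Information Privacy from Finitely Many Samples:\\ Optimal Rates for Decentralized Detection}
\author{Claude}
\date{Autonomous unpublished manuscript}
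\maketitle

\begin{abstract}
In a decentralized detection network, $s$ sensors randomize their observations independently, so that a fusion center can detect a public hypothesis while learning little about a private one. Sun, Tay and He showed that mappings trained under an empirical risk constraint provide information privacy. Their guarantee needs an unspecified number of samples, has a budget that depends on the unknown distribution, and does not address detection accuracy. We give a design that meets any prescribed budget with high probability, at every output, for every distribution and every sample size $n$. Its detection error exceeds that of the best private design for the true distribution by $O(n^{-1/(2s)})$. We prove that no procedure has a better worst-case rate. If the competing design is held to a strictly smaller budget, the optimal rate is $n^{-1/s}$. For small excess errors, our bounds match in all parameters, up to an absolute constant and the $s$-th root of a logarithm of the alphabet sizes. The slow rates are caused by independent randomization: one coin shared by the sensors gives the rate $n^{-1/2}$.
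\end{abstract}

\section{Introduction}

Many Internet of Things services collect short messages from sensors and combine them at a fusion center. The same messages may support inferences that the user never authorized. Meters installed to detect a water leak, for example, can also indicate whether anyone is at home. Each sensor therefore applies a randomized privacy mapping before transmitting. Information privacy \cite{CF} asks that, whatever messages arrive, the posterior of the private hypothesis stay within a factor $e^{\eps}$ of its prior.

This requirement involves the joint distribution of the observations and hypotheses, which is usually known only through training data. A learned mapping thus needs a safety margin against estimation error. In this paper, we determine how much detection accuracy that margin costs.

\subsection{Related Work}

Sun, Tay and He \cite{STH} added a privacy constraint, based on an empirical normalized risk, to the kernel method of \cite{NWJ}. Their main result, \cite[Theorem~1]{STH}, is recalled in Section~\ref{sec:ip}. Its budget contains a constant that depends on both the mapping and the true distribution. The same kind of constant appears in \cite{STa}. In \cite{STb} it is bounded from below when the nominal distribution is known and has full support. Wang and Tay \cite{WT} convert $f$-divergence bounds into probabilistic information privacy and give a consistent divergence estimator. Such conversions leave a set of outputs unprotected.

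Finite-sample results are available for other privacy problems. Diaz et al.\ \cite{DWCS} prove $O(n^{-1/2})$ deviation bounds for several average leakage measures, and study mechanisms that are private throughout a neighborhood of the empirical distribution. Confidence sets are used with pointwise constraints in \cite{LG,GSOS}, where one mechanism sees the whole record. The papers \cite{DKLS,FARE} certify the average performance of an adversary. To our knowledge, the excess detection error of independent mappings learned under a pointwise constraint has not been determined.

We borrow the confidence-set principle from \cite{DWCS,LG,GSOS}. Our proofs also use a square-root binomial inequality going back to \cite{Oka}, randomized response \cite{War}, the methods of Le Cam and Assouad \cite{Tsy}, and the orthogonality argument for the inner product function \cite{CG}.

\subsection{Our Contributions}

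\begin{enumerate}
\item We define a privacy budget that is computable from the data and valid for all mappings simultaneously. Minimizing the empirical error under this budget gives a prescribed level of privacy and an explicit excess error bound (Theorem~\ref{thm:upper}). No support, kernel or loss assumption is needed, and the private hypothesis may take any finite number of values.
\item We prove a lower bound for all design procedures (Theorem~\ref{thm:lower}). For bounded message and hypothesis alphabets and small excess errors, it matches Theorem~\ref{thm:upper} up to a constant factor in all remaining parameters.
\item We show that a shared coin removes $s$ from the exponent of $n$ (Proposition~\ref{prop:coin}).
\item We give a finite-sample bound for the original constraint of \cite{STH}, from which \cite[Theorem~1]{STH} follows (Proposition~\ref{prop:risk}).
\end{enumerate}

Section~\ref{sec:model} sets up the problem, Section~\ref{sec:design} states the results, and Section~\ref{sec:conc} lists what remains open. Proofs are in the appendices.

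\emph{Notations:} Logarithms are natural, and $(x)_+=\max\{x,0\}$. Probability mass functions are written $p_Z$, $p_{Z|G}$, and so on, with hats for their empirical versions. Superscripts index sensors. The Kullback--Leibler divergence is $\KL$.

\section{Problem Formulation and Information Privacy}\label{sec:model}

\subsection{System Model}

There are $s\ge2$ sensors with observations $X=(X^1,\dots,X^s)\in\cX^s$, a public hypothesis $H\in\{-1,1\}$, and a private hypothesis $G\in\{1,\dots,m\}$, $m\ge2$. The law $P$ of $(X,H,G)$ is arbitrary, except that every value of $G$ has positive probability. Sensor $t$ sends $Z^t\in\cZ$, drawn from $Q^t(\cdot\mid X^t)$ using its own randomness. We write
\[
L=|\cX|,\qquad K=|\cZ|,\qquad 2\le K\le L,
\]
and let $\cQ$ be the set of mappings $Q(\bz\mid\bx)=\prod_tQ^t(z^t\mid x^t)$. A fusion rule $\gamma:\cZ^s\to\{-1,1\}$ has error $\cE(Q,\gamma)=\PP(\gamma(Z)\ne H)$.

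The designer sees $n$ independent samples $(\bx_i,h_i,g_i)$ from $P$. Let $n_g$ be the number of samples with $g_i=g$, and let $\nmin=\min_gn_g$.

\subsection{Information Privacy}\label{sec:ip}

\begin{Definition}[Information privacy \cite{CF}]
A mapping $Q$ is \emph{$\eps$-private} under $P$ if, for all $g$ and $\bz$,
\begin{equation}\label{eq:ip}
e^{-\eps}p_Z(\bz)\le p_{Z|G}(\bz\mid g)\le e^{\eps}p_Z(\bz).
\end{equation}
We denote by $\cE^*(\eps)$ the minimum of $\cE(Q,\gamma)$ over all $\eps$-private $Q\in\cQ$ and all $\gamma$.
\end{Definition}

The minimum exists by compactness, since a mapping that ignores its input is $0$-private. Because \eqref{eq:ip} is linear, it is preserved when $Z$ is passed through a further channel.

The weaker \emph{$(\eps,\delta)$-information privacy} of \cite{STH} requires \eqref{eq:ip} to hold at $(g,\bz)=(G,Z)$ with probability at least $1-\delta$. For a learned mapping, we take this probability over the training data and a fresh pair $(G,Z)$. It holds in particular if the learned mapping is $\eps$-private with probability at least $1-\delta$.

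We now recall the guarantee of \cite{STH}. Let $G$ be binary, with values relabeled $\pm1$. Let $\phi$ be a convex loss, $\Phi$ the feature map of a strictly positive definite kernel on $\cZ^s$, and $\Phi_Q(\bx)=\sum_\bz Q(\bz\mid\bx)\Phi(\bz)$. The constraint is
\begin{equation}\label{eq:npo}
\min_w\Big\{\frac12\sum_{g=\pm1}\frac1{n_g}\sum_{i:g_i=g}\phi\big(g\langle w,\Phi_Q(\bx_i)\rangle\big)+\frac{\lambda_n}2\|w\|^2\Big\}\ge\theta .
\end{equation}
Assume that $0<\lambda_n\to0$, that the two conditional laws of $Z$ have the same support, and that for some $a>0$ and $r\ge1$,
\begin{equation}\label{eq:calib}
a^r\Big(\phi(0)-\inf_v\{q\phi(v)+(1-q)\phi(-v)\}\Big)\ge|q-\tfrac12|^r,\qquad q\in[0,1].
\end{equation}
Then \cite[Theorem~1]{STH} states that, for sufficiently large $n$, \eqref{eq:npo} gives $(\eps,\delta)$-information privacy with
\begin{equation}\label{eq:old}
\eps=\log\frac{c_Q}{(c_Q-d_0)_+},\qquad d_0=2a(\phi(0)-\theta+\delta)^{1/r}.
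\end{equation}
Here $c_Q$ is the smaller of two probabilities: that the likelihood ratio $p_{Z|G}(Z\mid1)/p_{Z|G}(Z\mid-1)$ is maximal given $G=1$, and that it is minimal given $G=-1$. The next example shows that removing $c_Q$ from a guarantee at every output requires a different constraint.

\begin{Example}
Fix a real-valued convex $\phi$, a threshold $\theta<\phi(0)$, a sample containing both classes, and a point $\bx_0$ of positive probability. Let sensor $t$ send $2$ with probability $\rho$ if $X^t=x_0^t$, and send $1$ in all other cases. Let $\mu_\rho$ be half the difference between the two class averages of $\Phi_Q(\bx_i)$. Then $\mu_\rho\to0$ as $\rho\to0$. If $b$ is a subgradient of $\phi$ at $0$, the left side of \eqref{eq:npo} is at least $\phi(0)-b^2\|\mu_\rho\|^2/(2\lambda_n)$. So \eqref{eq:npo} holds for small $\rho>0$. Yet the output $(2,\dots,2)$ reveals that $X=\bx_0$. Hence \eqref{eq:npo} alone ensures \eqref{eq:ip} for no budget smaller than that of the raw observations.
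\end{Example}

\section{Privacy Mapping Design}\label{sec:design}

\subsection{Optimization with a Certified Budget}

Fix $\delta\in(0,1)$. For $Q\in\cQ$ and $\nmin\ge1$, let
\[
\hat p_{Z|G}(\bz\mid g)=\frac1{n_g}\sum_{i:g_i=g}Q(\bz\mid\bx_i),\qquad
\hat p_Z(\bz)=\frac1n\sum_{i=1}^nQ(\bz\mid\bx_i),
\]
and define the radius $\Delta_Q(\bz)>0$ by
\begin{equation}\label{eq:radius}
\Delta_Q(\bz)^2=\frac1{\nmin}\Big(\log\frac{4(m+1)}\delta+\frac{2sL}K+\log K\sum_{t=1}^s\sum_{x\in\cX}Q^t(z^t\mid x)\Big).
\end{equation}
The \emph{certified budget} of $Q$ is
\begin{equation}\label{eq:cert}
\bar\eps(Q)=\max_{g,\bz}\ 2\log
\frac{\sqrt{\max\{\hat p_{Z|G}(\bz\mid g),\hat p_Z(\bz)\}}+\Delta_Q(\bz)}
{\Big(\sqrt{\min\{\hat p_{Z|G}(\bz\mid g),\hat p_Z(\bz)\}}-\Delta_Q(\bz)\Big)_+}.
\end{equation}
We make two exceptions. If $Q$ ignores its input, we set $\bar\eps(Q)=0$. For any other $Q$, we set $\bar\eps(Q)=\infty$ when $\nmin=0$. With the radius deleted, \eqref{eq:cert} is a plug-in estimate of the kind reported in the experiments of \cite{STH}.

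Our design is any solution $(\hat Q,\hat\gamma)$ of
\begin{equation}\label{eq:design}
\min_{Q\in\cQ,\ \gamma}\ \hat\cE(Q,\gamma)=\frac1n\sum_{i=1}^n\sum_{\bz:\gamma(\bz)\ne h_i}Q(\bz\mid\bx_i)
\qquad\text{s.t. }\bar\eps(Q)\le\eps .
\end{equation}
The feasible set is compact and nonempty. We compare this design with the best one for a known distribution at a budget $\eps_0$. The main case is $\eps_0=\eps$. In all error bounds we assume
\[
0<\eps\le1,\qquad 0\le\eps_0\le\eps,\qquad \eta=\eps-\eps_0 .
\]
For $u>0$, define
\[
\tau(u)=\frac{u}{\eps\max\{\eta,\sqrt{Ku}\}},\qquad \Psi(u)=sK\,\tau(u)^{1/s},
\]
and put
\[
\Lambda=\log\frac{4(m+1)}\delta+\frac LK(2+\log K).
\]
The function $\Psi$ is increasing, and
\begin{equation}\label{eq:psi}
\Psi(1/K)\ge1,\qquad \Psi(bu)\le b^{1/s}\Psi(u)\quad\text{for }b\ge1 .
\end{equation}

\begin{Theorem}\label{thm:upper}
For every $P$ and $n$, the following hold together with probability at least $1-\delta$.
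\begin{enumerate}[(i)]
\item Every $Q\in\cQ$ with $\bar\eps(Q)<\infty$ is $\bar\eps(Q)$-private. In particular, $\hat Q$ is $\eps$-private.
\item If $\nmin\ge1$, then for every $\eps_0\in[0,\eps]$,
\[
\cE(\hat Q,\hat\gamma)\le\cE^*(\eps_0)+70\,\Psi(\Lambda/\nmin).
\]
For $\eps_0=\eps$, the last term is $70\,sK\big(\Lambda/(K\eps^2\nmin)\big)^{1/(2s)}$.
\end{enumerate}
\end{Theorem}
\begin{IEEEproof}
See Appendix~\ref{app:upper}.
\end{IEEEproof}

Unlike \eqref{eq:old}, the budget is now chosen by the designer, and privacy needs no minimum sample size. The competitors in (ii) include every $\eps$-private mapping that satisfies \eqref{eq:npo}.

The exponent arises as follows. If each sensor replaces its message by noise with probability $\rho$, the error grows by at most $s\rho$. All sensors do so at once with probability $\rho^s$, and this event supplies a margin in \eqref{eq:ip}. The margin has to cover an estimation error of order $n^{-1/2}$. We show next that, in the worst case, no cheaper source of margin exists.

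\subsection{Optimality}

For $0<p\le1/m$, let $\cP_p$ be the set of laws with $\min_gp_G(g)\ge p$. A \emph{procedure} maps the training data, possibly at random, to a pair $(Q,\gamma)$ with $Q\in\cQ$. It \emph{attains} $\alpha$ if, for every $P\in\cP_p$, with probability at least $1-\delta$,
\[
Q\text{ is $\eps$-private}\qquad\text{and}\qquad\cE(Q,\gamma)\le\cE^*(\eps_0)+\alpha .
\]
Let $\alpha_n^*$ be the infimum of the attainable values, and let
\[
u_n=\frac{L/K+\log(1/\delta)}{np}.
\]

\begin{Theorem}\label{thm:lower}
There is an absolute constant $c>0$ with the following properties.
\begin{enumerate}[(i)]
\item If $\delta\le1/8$, then $\alpha_n^*\ge c\min\{1/s,\Psi(u_n)\}$.
\item Let $\eps_0=\eps$ and $\delta'\le cp/(s^2K)$. Suppose that, for every $P\in\cP_p$, a procedure gives $(\eps,\delta')$-information privacy and has error at most $\cE^*(\eps)+\alpha$ with probability at least $7/8$. Then $\alpha\ge c\min\{1/s,\Psi(1/(np))\}$.
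\end{enumerate}
\end{Theorem}
\begin{IEEEproof}
See Appendix~\ref{app:lower}.
\end{IEEEproof}

Part (ii) shows that the exponent $1/(2s)$ is also unavoidable for the weak privacy notion of \cite{STH}.

\begin{Corollary}\label{cor}
There are absolute constants $c,C>0$ such that, if $\delta\le1/8$ and $\Psi(u_n)\le1/s$, then
\[
c\,\Psi(u_n)\le\alpha_n^*\le C\,(\log(mK))^{1/s}\,\Psi(u_n).
\]
\end{Corollary}
\begin{IEEEproof}
The lower bound is Theorem~\ref{thm:lower}. For the upper bound, use Theorem~\ref{thm:upper} with $\delta/2$. If $np\ge8\log(2m/\delta)$, the Chernoff bound gives $\nmin\ge np/2$ with probability at least $1-\delta/2$. Hence
\begin{equation}\label{eq:minimaxupper}
\alpha_n^*\le70\,\Psi\big(C'\log(mK)\,u_n\big)
\end{equation}
for an absolute constant $C'$. If $np<8\log(2m/\delta)$ and $C'$ is large enough, the argument of $\Psi$ exceeds $1$, and \eqref{eq:minimaxupper} is trivial. Now apply \eqref{eq:psi}.
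\end{IEEEproof}

For example, with binary messages, a binary private hypothesis and $\eps_0=\eps$, the minimax excess error in this range is, up to absolute constants,
\[
s\left(\frac{L+\log(1/\delta)}{np\eps^2}\right)^{1/(2s)} .
\]
For general alphabets and $\eps_0=\eps$, attaining $\alpha<c/s$ requires
\[
n\ge\Big(\frac{c\,sK}{\alpha}\Big)^{2s}\,\frac{L/K+\log(1/\delta)}{Kp\eps^2}.
\]
By \eqref{eq:minimaxupper}, the same expression suffices with a larger constant in place of $c$ and an extra factor $\log(mK)$. Allowing the learner a larger budget than its competitor only doubles the exponent of $n$: for fixed $\eps_0<\eps$, the rate $\Psi(u_n)$ is of order $n^{-1/s}$.

\subsection{Extension to a Shared Coin}

Suppose that, at each use of the network, the sensors share a biased coin that the fusion center cannot see. They can then implement
\[
Q_\rho(\bz\mid\bx)=(1-\rho)Q(\bz\mid\bx)+\rho K^{-s},\qquad Q\in\cQ,\ \rho\in[0,1].
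\]
We solve \eqref{eq:design} over these mappings, using the radius $\Delta_Q$ for $Q_\rho$.

\begin{Proposition}\label{prop:coin}
With probability at least $1-\delta$, the resulting mapping is $\eps$-private and, if $\nmin\ge1$, its error is at most
\[
\cE^*(\eps)+\frac{18K^s}{\eps}\sqrt{\frac{sK\Lambda}{\nmin}} .
\]
\end{Proposition}
\begin{IEEEproof}
See Appendix~\ref{app:coin}.
\end{IEEEproof}

\subsection{The Empirical Normalized Risk Constraint}

The estimate behind Theorem~\ref{thm:upper} also makes the guarantee for \eqref{eq:npo} explicit. Let $\sigma>0$ be the smallest eigenvalue of the Gram matrix of the kernel on $\cZ^s$. Let $d(Q)$ be the total variation distance between the two conditional laws of $Z$.

\begin{Proposition}\label{prop:risk}
Let $G$ be binary and $\phi$ convex. With probability at least $1-\delta/2$, either $\nmin=0$, or every $Q$ satisfying \eqref{eq:npo} obeys
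\begin{equation}\label{eq:tv}
d(Q)\le\frac{\phi(v)+\phi(-v)-2\theta+\lambda_nv^2K^s/\sigma}{\phi(-v)-\phi(v)}+2\sqrt{\frac{sK^s\Lambda}{\nmin}}
\end{equation}
for all $v$ with $\phi(v)<\phi(-v)<\infty$. Under the assumptions of Section~\ref{sec:ip}, this implies the guarantee \eqref{eq:old} for all large $n$.
\end{Proposition}
\begin{IEEEproof}
See Appendix~\ref{app:risk}.
\end{IEEEproof}

This derivation avoids two steps of the proof in \cite{STH}, which applies Markov's inequality to a difference that can be negative and treats $\cQ$ as finite.

\section{Conclusions}\label{sec:conc}

A prescribed level of information privacy can be guaranteed from any number of training samples. With $s$ independently randomizing sensors, the optimal worst-case cost in detection error is of order $n^{-1/(2s)}$, and a shared coin reduces it to $O(n^{-1/2})$.

We have not closed the factor $(\log(mK))^{1/s}$ in Corollary~\ref{cor}, or determined the minimax error when $\Psi(u_n)>1/s$. Our results are statistical: \eqref{eq:design} is non-convex and has $mK^s$ constraints, and we make no claim that it can be solved efficiently. The lower bound uses dependent observations, so faster rates may be possible under conditional independence.

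\appendices

\section{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

There is nothing to prove when $\nmin=0$, so the statements below concern samples with $\nmin\ge1$. Put $u=\Lambda/\nmin$.

\begin{Lemma}\label{lem:conc}
Outside an event of probability at most $\delta/2$, for all $Q\in\cQ$, $g$ and $\bz$,
\begin{equation}\label{eq:conc}
\Big|\sqrt{\hat p_{Z|G}(\bz\mid g)}-\sqrt{p_{Z|G}(\bz\mid g)}\Big|\le\Delta_Q(\bz),\qquad
\Big|\sqrt{\hat p_Z(\bz)}-\sqrt{p_Z(\bz)}\Big|\le\Delta_Q(\bz).
\end{equation}
Outside another event of probability at most $\delta/2$, for all $Q\in\cQ$ and $\gamma$,
\begin{equation}\label{eq:util}
|\hat\cE(Q,\gamma)-\cE(Q,\gamma)|\le\sqrt{K^su}.
\end{equation}
\end{Lemma}
\begin{IEEEproof}
Let $\hat q$ be the mean of $j$ independent Bernoulli$(q)$ variables. The divergence between Bernoulli laws with parameters $q'$ and $q$ is at least $(\sqrt{q'}-\sqrt q)^2$. The Chernoff bound therefore gives
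\begin{equation}\label{eq:oka}
\PP\big((\sqrt{\hat q}-\sqrt q)^2>\lambda/j\big)\le2e^{-\lambda}.
\end{equation}
Give each tuple $(A_1,\dots,A_s)$ of subsets of $\cX$ the weight $\prod_tK^{-|A_t|}(1-1/K)^{L-|A_t|}$. These weights sum to one. Put
\[
\lambda(A)=\log\frac{4(m+1)}\delta+\frac{2sL}K+\log K\sum_t|A_t| .
\]
Since $-\log(1-1/K)\le2/K$, the number $2e^{-\lambda(A)}$ is at most $\delta/(2(m+1))$ times the weight of the tuple.

Apply \eqref{eq:oka} to the event $X\in A=A_1\times\dots\times A_s$, in the pooled sample and, conditionally on the labels, in each of the $m$ classes. By a union bound, outside an event of probability $\delta/2$,
\[
\Big(\sqrt{\hat\mu(A)}-\sqrt{\mu(A)}\Big)^2\le\lambda(A)/\nmin
\]
for all tuples and all $m+1$ pairs $(\mu,\hat\mu)$ of true and empirical laws of $X$.

Given $Q$ and $\bz$, draw a random tuple by placing each $x$ in $A_t$ independently with probability $Q^t(z^t\mid x)$. Then $\bx\in A$ with probability $Q(\bz\mid\bx)$. Thus $\EE_A\mu(A)$ and $\EE_A\hat\mu(A)$ are the true and empirical probabilities of $\bz$. The triangle inequality in $L^2$ gives
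\[
\Big|\sqrt{\EE_A\hat\mu(A)}-\sqrt{\EE_A\mu(A)}\Big|\le\sqrt{\EE_A\lambda(A)/\nmin}=\Delta_Q(\bz).
\]

For \eqref{eq:util}, every $Q\in\cQ$ is a mixture of deterministic mappings. There are $K^{sL}2^{K^s}$ deterministic pairs $(Q,\gamma)$. By Hoeffding's inequality, outside an event of probability $\delta/2$, all squared deviations are at most
\[
\frac{sL\log K+K^s\log2+\log(4/\delta)}{2n}\le\frac{sK\Lambda+K^s}{2n}\le K^su,
\]
where we used $sK\le K^s$ and $\Lambda\ge1$.
\end{IEEEproof}

Assume \eqref{eq:conc} and \eqref{eq:util} from now on. The numerator in \eqref{eq:cert} is at least the larger of the two true square roots, and the denominator is at most the smaller. This proves part (i). For part (ii), we need a sufficient condition for feasibility.

\begin{Lemma}\label{lem:margin}
Fix $Q$, $g$ and $\bz$, and write $\Delta=\Delta_Q(\bz)$. Suppose that, for some $f>0$, the numbers $p_{Z|G}(\bz\mid g)-f$ and $p_Z(\bz)-f$ are nonnegative and each is at most $e^{\eps_0}$ times the other. If
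\[
\eta\eps f\ge256\Delta^2\qquad\text{or}\qquad\eps f\ge16\Delta\sqrt{p_Z(\bz)},
\]
then the term of \eqref{eq:cert} indexed by $(g,\bz)$ is at most $\eps$.
\end{Lemma}
\begin{IEEEproof}
Let $a\ge b$ be the two probabilities $p_{Z|G}(\bz\mid g)$ and $p_Z(\bz)$. We have $a-f\le e^{\eps_0}(b-f)$, and $1-e^{-x}\ge x/2$ on $[0,1]$. Hence
\[
b-e^{-\eps}a\ge(1-e^{-\eta})(b-f)+(1-e^{-\eps})f\ge\tfrac12\max\{\eta b,\eps f\}\ge8\Delta\sqrt b .
\]
The last step uses $\max\{\eta b,\eps f\}\ge\sqrt{\eta b\eps f}$ under the first hypothesis, and $b\le p_Z(\bz)$ under the second. Dividing by $\sqrt b+e^{-\eps/2}\sqrt a\le2\sqrt b$ gives $\sqrt b-e^{-\eps/2}\sqrt a\ge4\Delta$. Therefore $\sqrt a+2\Delta\le e^{\eps/2}(\sqrt b-2\Delta)$, and \eqref{eq:conc} completes the proof.
\end{IEEEproof}

Write $\tau=\tau(u)$. We may assume $70\Psi(u)<1$, so that $\rho=69K\tau^{1/s}<1$. Let $(Q_*,\gamma_*)$ attain $\cE^*(\eps_0)$, and let $Z_*$ be its output. Define distributions $\nu_t$ on $\cZ$ and a mapping $Q\in\cQ$ by
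\[
\nu_t(z)=\frac13\Big(\frac1K+\PP(Z_*^t=z)+\frac1L\sum_xQ_*^t(z\mid x)\Big),\qquad
Q^t(z\mid x)=(1-\rho)Q_*^t(z\mid x)+\rho\nu_t(z).
\]
The output of $Q$ is obtained by independently resampling each coordinate of $Z_*$ with probability $\rho$. Thus
\begin{equation}\label{eq:cost}
\cE(Q,\gamma_*)\le\cE^*(\eps_0)+s\rho=\cE^*(\eps_0)+69\Psi(u).
\end{equation}

Fix $\bz$, and let $f=\rho^s\prod_t\nu_t(z^t)$. Resampling sends every value of $Z_*$ to $\bz$ with probability at least $f$. So $p_{Z|G}(\bz\mid g)-f$ and $p_Z(\bz)-f$ are combinations of $p_{Z_*|G}(\cdot\mid g)$ and $p_{Z_*}(\cdot)$ with the same nonnegative coefficients. Each is therefore at most $e^{\eps_0}$ times the other.

Let $v=\prod_t(3K\nu_t(z^t))$. Every factor is at least one, so $3\nu_t(z^t)\le v/K$ for each $t$. The definition of $\nu_t$ gives
\[
p_Z(\bz)\le3\nu_1(z^1)\le v/K,\qquad\sum_xQ^t(z^t\mid x)\le3L\nu_t(z^t)\le Lv/K .
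\]
Consequently $\Delta_Q(\bz)^2\le svu$. Also $f=23^s\tau v\ge256s\tau v$, since $s\ge2$. If $\eta\ge\sqrt{Ku}$, then
\[
\eta\eps f\ge256svu\ge256\Delta_Q(\bz)^2 .
\]
Otherwise,
\[
\eps f\ge256sv\sqrt{u/K}\ge16\Delta_Q(\bz)\sqrt{p_Z(\bz)} .
\]
By Lemma~\ref{lem:margin}, $Q$ is feasible in \eqref{eq:design}. From \eqref{eq:util} and \eqref{eq:cost},
\[
\cE(\hat Q,\hat\gamma)\le\cE^*(\eps_0)+69\Psi(u)+2\sqrt{K^su}.
\]
Finally, $\Psi(u)<1$ gives $u<1/K$ by \eqref{eq:psi}, and hence $u\le\tau$. It also gives $K^s\tau<1$. Therefore
\[
2\sqrt{K^su}\le2(K^s\tau)^{1/s}\le\Psi(u),
\]
which proves part (ii).

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

We construct laws in which the only substantial privacy margin lies at observations where all sensors are idle. Possible violations lie at observations where all are active. We then show that an accurate design can rarely make the former look like the latter.

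\subsection{The Distributions}

Let $W=512$, $C_1=2^{16}$ and $\beta=1/(4800Ws)$. Fix an absolute constant $0<c_1\le1/(8W)$ such that $(c_1C_1)^s\le\beta^2/300$ for all $s\ge2$. The construction takes an integer $1\le N\le L/K$ and a number $0<u\le1/K$, both chosen later.

Let $M$ be the power of two with $K/4<M\le K/2$. Let $\FF$ be the binary vector space with $M$ elements, with its standard inner product modulo $2$. (The inner product is zero if $M=1$.) Since $(N+1)M\le L$ and $2M\le K$, we may regard $\{0,\dots,N\}\times\FF$ as a subset of $\cX$, and $\{0,1\}\times\FF$ as a subset of $\cZ$. A symbol is \emph{idle} if its first component is $0$, and \emph{active} otherwise. Let $\cA=\{1,\dots,N\}\times\FF$ and $\cA_y=\{1,\dots,N\}\times\{y\}$. Put
\[
\alpha=c_1\min\{1/s,\Psi(u)\},\quad w=W\alpha,\quad\zeta=\max\{\eta,\sqrt{Ku}\},\quad
\omega=\frac{\beta^2u}{100N\zeta^2},\quad\xi=\frac{\beta u}{100N\zeta}.
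\]
Both $u/\zeta^2$ and $u/\zeta$ are at most $1/K$. It follows that
\begin{equation}\label{eq:par}
\max\{sw,\ |\cA|\omega,\ |\cA|\xi\}\le\frac18,\qquad\eta\omega\le\beta\xi,\qquad
N\xi=\frac{\beta\eps\tau(u)}{100},\qquad\frac{\xi^2}\omega=\frac u{100N}.
\end{equation}

Let $Y^1,\dots,Y^s$ be uniform on $\FF$ and $I$ uniform on $\{1,\dots,N\}$, all independent, and set $Y^{s+1}=Y^1$. Independently, choose one of the following states.
\begin{itemize}
\item State $0$, with probability $1-sw-|\cA|\omega\ge3/4$. Here $X^j=(0,Y^j)$ for all $j$, and $H=1$.
\item State $t\in\{1,\dots,s\}$, each with probability $w$. Here $X^t=(I,Y^t)$, $X^j=(0,Y^j)$ for $j\ne t$, and $H=-(-1)^{\langle Y^t,Y^{t+1}\rangle}$.
\item State $a\in\cA$, each with probability $\omega$. Here $X=\bx_a=(a,\dots,a)$ and $H=1$.
\end{itemize}
As $s\ge2$, the state is determined by $X$. To specify $G$, define
\[
\ell(x)=\min\Big\{e^x,\ \frac{1-(1-p)e^{-x}}p\Big\},\qquad0\le x\le1 .
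\]
For $x>0$, the second expression attains the minimum only if $1-p\le pe^x$, and its derivative is then at most one. Thus $\ell(0)=1$, and $\ell$ is increasing and $3$-Lipschitz. Since $p\le1/2$, we also have $1-p\ell(x)\ge(1-p)e^{-x}\ge1/6$.

Given the state, let $G$ be independent of $(X,H)$. In every nonzero state, let $G=1$ with probability $p\ell(\eps_0)$. In state $0$, let $G=1$ with probability $p\ell_*$, where $\ell_*$ is chosen so that $p_G(1)=p$. The remaining probability is always split equally among $2,\dots,m$. Call this law $P_\emptyset$. It belongs to $\cP_p$, and
\[
0\le1-\ell_*\le(e^{\eps_0}-1)/3\le1-e^{-\eps_0}.
\]
In state $0$, the posterior-to-prior ratio is therefore in $[e^{-\eps_0},1]$ for $g=1$, and in $[1,2-e^{-\eps_0}]\subset[1,e^{\eps_0}]$ for $g\ne1$. In the other states, all ratios are in $[e^{-\eps_0},e^{\eps_0}]$ by the definition of $\ell$. So $X$ itself satisfies \eqref{eq:ip} with budget $\eps_0$, and every mapping is $\eps_0$-private under $P_\emptyset$.

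For $B\subset\cA$, define $P_B$ as follows. For each $a\in B$, remove mass $p\xi$ proportionally from the event $\{\text{state }0,\ G=1\}$ and place it at $(X,H,G)=(\bx_a,1,1)$. That event starts with mass at least $p/4$ and retains at least $p/8$. The prior of $G$ is unchanged, so $P_B\in\cP_p$.

\begin{Lemma}\label{lem:family}
Under $P_B$, we have $\cE^*(\eps_0)\le sw|B|/|\cA|$. If $B'$ is obtained from $B$ by adding or exchanging one element, then
\[
\KL(P_B^n\,\|\,P_{B'}^n)\le\frac{npu}{50N}.
\]
\end{Lemma}
\begin{IEEEproof}
Let each sensor transmit idle symbols unchanged, send $(1,y)$ on seeing $(i,y)\in\cA\setminus B$, and send a fresh uniform idle symbol on seeing an element of $B$. The moved mass produces the same law of $Z$ as it did before the move. Hence $(G,Z)$ has the same law as under $P_\emptyset$, and this mapping is $\eps_0$-private. If only message $t$ is active, let the fusion rule apply the formula for $H$ in state $t$. Otherwise let it declare $1$. It can err only in a state $t\in\{1,\dots,s\}$ with $X^t\in B$. This proves the first claim.

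For the second, bound $\KL(P_B\|P_{B'})$ by the $\chi^2$-divergence. Each altered point $(\bx_a,1,1)$ contributes at most $(p\xi)^2/(p\omega)$. An exchange alters two such points and nothing else. An addition alters one, and state $0$ contributes at most $(p\xi)^2/(p/8)\le p\xi^2/\omega$. In both cases the divergence is at most $2p\xi^2/\omega=pu/(50N)$.
\end{IEEEproof}

\subsection{The Structure of Accurate Designs}

Fix $(Q,\gamma)$. For $0\le t\le s$, let $\mu_t$ be the law of $Z$ and $e_t$ the detection error, conditionally on state $t$. These do not depend on $B$. Call $(Q,\gamma)$ \emph{accurate} if
\[
e_0\le4\alpha\qquad\text{and}\qquad\sum_{t=1}^se_t\le2/W .
\]
State $0$ has probability at least $1/2$ under every $P_B$. So a design with error at most $2\alpha$ under some $P_B$ is accurate.

\begin{Lemma}\label{lem:structure}
For an accurate design there are disjoint sets $A_y\subset\cZ^s$, $y\in\FF$, and a set $T\subset\cA$ with $|T|\ge\frac34|\cA|$, none depending on $B$, such that for every $a=(i,y)\in T$,
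\begin{equation}\label{eq:structure}
Q(A_y\mid\bx_a)\ge\frac12,\qquad
\sum_{a'\in\cA}Q(A_y\mid\bx_{a'})\le16N,\qquad
\mu_0(A_y)+w\sum_{t=1}^s\mu_t(A_y)\le\Theta,
\end{equation}
where $\Theta=(C_1\alpha/(sK))^s$.
\end{Lemma}
\begin{IEEEproof}
Let $\nu_t$ and $\sigma_t$ be the laws of $Z^t$ for a uniform idle input and a uniform active input, respectively. Then $\mu_0=\bigotimes_j\nu_j$, and $\mu_t$ is the same product with $\sigma_t$ in position $t$.

\emph{Step 1: an active sensor reveals $Y^t$.} Work in state $t\ge1$, and let $q$ be the posterior of $Y^t$ given $Z^t$. The pair $(Y^t,Z^t)$ is independent of $(Y^{t+1},(Z^j)_{j\ne t})$. Revealing $Y^{t+1}$ to the fusion center cannot increase its Bayes error. Hence
\[
e_t\ge\frac12\EE\Big[1-\Big|\sum_yq(y)(-1)^{\langle y,Y^{t+1}\rangle}\Big|\Big]
\ge\frac12\EE\big[1-\|q\|_2\big]\ge\frac14\EE\big[1-\max_yq(y)\big].
\]
The second inequality holds because the square of the sum has mean $\|q\|_2^2$ over $Y^{t+1}$. The third uses $\|q\|_2^2\le\max_yq(y)$. Thus the maximum a posteriori estimate $\hat y_t(Z^t)$ of $Y^t$ errs with probability at most $4e_t$. Ties, and messages of probability zero, are resolved by a fixed rule.

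\emph{Step 2: idle sensors rarely look active.} Let $F_t(z)$ be the probability that $\gamma=-1$ when message $t$ is fixed to $z$ and the others are drawn independently from their laws $\nu_j$. Let $\Gamma_t=\{z:F_t(z)\ge1/4\}$. In state $t$, given $Z^t=z$, we have $H=-1$ with probability at least $1/2$, and $\gamma=-1$ with probability $F_t(z)$. Therefore $\sigma_t(\cZ\setminus\Gamma_t)\le4e_t$.

In state $0$, let $J$ count the sensors with $Z^t\in\Gamma_t$, and let $b=\EE J=\sum_t\nu_t(\Gamma_t)$. Independence gives $\EE J^2\le b+b^2$. By the definition of $\Gamma_t$ and the Cauchy--Schwarz inequality,
\[
b/4\le\EE\big[J\,\mathbf 1\{\gamma(Z)=-1\}\big]\le\sqrt{(b+b^2)e_0}.
\]
So $b\le16e_0(1+b)$. Since $e_0\le4\alpha\le1/32$, we obtain $b\le32e_0\le128\alpha$.

\emph{Step 3: averaging.} Let $\Gamma_{t,y}=\{z\in\Gamma_t:\hat y_t(z)=y\}$ and $A_y=\prod_t\Gamma_{t,y}$. The sets $A_y$ are disjoint. For $a=(i,y)$ uniform on $\cA$, consider the nonnegative quantities
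\[
1-Q(A_y\mid\bx_a),\qquad\sum_{a'\in\cA}Q(A_y\mid\bx_{a'}),\qquad\sum_t\nu_t(\Gamma_{t,y}),\qquad\sum_t\sigma_t(\Gamma_{t,y}).
\]
Their means are at most $1/32$, $N$, $128\alpha/M$ and $s/M$, respectively. For the first, $a$ has the law of $X^t$ in state $t$, so Steps 1 and 2 and a union bound give $\sum_{t\ge1}8e_t\le16/W=1/32$. The others follow from disjointness in $y$ and the bound on $b$.

Let $T$ consist of those $a$ for which each quantity is at most $16$ times the stated bound. Markov's inequality gives $|T|\ge\frac34|\cA|$, and the first two inequalities in \eqref{eq:structure} hold on $T$. Put $\kappa=2048\alpha/M$. On $T$, the arithmetic--geometric mean inequality gives
\[
\mu_0(A_y)\le(\kappa/s)^s,\qquad
w\sum_{t=1}^s\mu_t(A_y)\le\frac{16sw}M\Big(\frac\kappa{s-1}\Big)^{s-1}\le4es^2(\kappa/s)^s .
\]
Since $1+4es^2\le7^s$ and $M>K/4$, the sum is at most $\Theta$.
\end{IEEEproof}

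For a design that is not accurate, set $T=\emptyset$.

\begin{Lemma}\label{lem:key}
If $Q$ is $\eps$-private under $P_B$, then $|T\cap B\cap\cA_y|\le N/(8Ws)$ for every $y\in\FF$.
\end{Lemma}
\begin{IEEEproof}
For $A\subset\cZ^s$, let
\[
D(A)=\ell(\eps)P_B(Z\in A)-\frac1pP_B(G=1,Z\in A).
\]
Privacy implies $D(A)\ge0$. Indeed, the upper bound in \eqref{eq:ip} for $g=1$ gives the first expression in $\ell(\eps)$, and the lower bounds summed over $g\ne1$ give the second.

Under $P_\emptyset$, state $0$ enters $D$ with coefficient $\ell(\eps)-\ell_*\le e^{\eps}-e^{-\eps}\le3\eps$. Every other state has coefficient $\ell(\eps)-\ell(\eps_0)\le3\eta$. Moving mass to $\bx_a$ changes $D(A)$ by
\[
\xi(1-p\ell(\eps))\big(\mu_0(A)-Q(A\mid\bx_a)\big).
\]
Since $1/6\le1-p\ell(\eps)\le1$, every $Q$, whether private or not, satisfies
\begin{equation}\label{eq:D}
D(A)\le(3\eps+\xi|B|)\Big(\mu_0(A)+w\sum_{t=1}^s\mu_t(A)\Big)
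+3\eta\omega\sum_{a\in\cA}Q(A\mid\bx_a)-\frac\xi6\sum_{a\in B}Q(A\mid\bx_a).
\end{equation}
The choices of $\alpha$ and $c_1$ give $\Theta\le(\beta^2/300)\min\{1/K,\tau(u)\}$. By \eqref{eq:par},
\begin{equation}\label{eq:small}
3\eps\Theta\le\beta N\xi,\qquad\xi|B|\Theta\le\beta N\xi .
\end{equation}
We may assume that $T\cap\cA_y$ is nonempty. Taking $A=A_y$ in \eqref{eq:D} and using \eqref{eq:par}, \eqref{eq:structure} and \eqref{eq:small}, we get
\[
0\le2\beta N\xi+48\beta N\xi-\frac\xi{12}|T\cap B\cap\cA_y| .
\]
Hence $|T\cap B\cap\cA_y|\le600\beta N=N/(8Ws)$.
\end{IEEEproof}

\subsection{Completing the Proof}

For each of two choices of $(N,u)$, suppose that a procedure attains the corresponding $\alpha$. Its output determines a random set $T$. Whenever $|B|\le|\cA|/(Ws)$, Lemma~\ref{lem:family} gives $\cE^*(\eps_0)\le\alpha$. The output is then accurate with probability at least $7/8$, so
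\begin{equation}\label{eq:ET}
\EE|T|\ge\tfrac{21}{32}|\cA|\qquad\text{under }P_B^n .
\end{equation}

\emph{The confidence term.} Take $N=1$ and $u=\min\{\log(1/\delta)/(np),1/K\}$. By \eqref{eq:ET}, some $a$ belongs to $T$ with probability at least $21/32$ under $P_\emptyset^n$. By Lemma~\ref{lem:key}, privacy under $P_{\{a\}}$ forces $a\notin T$. So $a\in T$ has probability at most $\delta$ under $P_{\{a\}}^n$. The data processing inequality and $\delta\le1/8$ give
\[
\KL(P_\emptyset^n\,\|\,P_{\{a\}}^n)\ge\tfrac{21}{32}\log(1/\delta)-\log2>\tfrac14\log(1/\delta).
\]
Lemma~\ref{lem:family} bounds the left side by $\log(1/\delta)/50$, a contradiction.

\emph{The alphabet term.} Suppose $N=\lfloor L/K\rfloor\ge Ws$, and take $u=\min\{N/(np),1/K\}$. Draw $B$ uniformly among the subsets of $\cA$ of size
\[
j=\lfloor|\cA|/(Ws)\rfloor\ge|\cA|/(2Ws),
\]
and then draw the data from $P_B^n$. Summing Lemma~\ref{lem:key} over $y$ shows that privacy forces $|T\cap B|\le j/4$. Thus $\EE|T\cap B|\le j/4+\delta j\le3j/8$.

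Now fix $a$. If $a\notin B$, replace a uniformly chosen element of $B$ by $a$; otherwise leave $B$ unchanged. By symmetry, the resulting set has the law of $B$ conditioned on $a\in B$. By Lemma~\ref{lem:family} and Pinsker's inequality, this changes the law of the data by at most $1/10$ in total variation. Hence $\PP(a\in T\mid a\in B)\ge\PP(a\in T)-1/10$. With \eqref{eq:ET},
\[
\EE|T\cap B|=\frac j{|\cA|}\sum_a\PP(a\in T\mid a\in B)\ge\Big(\frac{21}{32}-\frac1{10}\Big)j>\frac{3j}8,
\]
again a contradiction.

\emph{Part (i).} Since $\Psi(1/K)\ge1$, truncating $u$ at $1/K$ does not change $\min\{1/s,\Psi(u)\}$. We have shown that $\alpha_n^*\ge c_1\min\{1/s,\Psi(u)\}$ for $u=\log(1/\delta)/(np)$, and also for $u=\lfloor L/K\rfloor/(np)$ if $L/K\ge Ws$. If $L/K\ge Ws$, then $u_n$ is at most three times the larger of these two values. Otherwise $u_n$ is at most $Ws+1$ times the first. As $(Ws+1)^{1/s}\le33$, part (i) follows from \eqref{eq:psi}.

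\emph{Part (ii).} Use the construction for the confidence term with $\delta=1/8$ and $\eta=0$, so that $\omega=\beta^2/(100K)$. It suffices to show again that $a\in T$ has probability at most $1/8$ under $P_{\{a\}}^n$.

Let $B=\{a\}$, suppose $a=(1,y)\in T$, and let $V=\{\bz:D(\{\bz\})<0\}$. Since $D(A_y\setminus V)\ge0$, \eqref{eq:D} and \eqref{eq:small} give $Q(A_y\setminus V\mid\bx_a)\le12\beta\le1/4$. Thus $Q(V\mid\bx_a)\ge1/4$. If $\ell(\eps)=e^\eps$, then \eqref{eq:ip} fails on $V$ for $g=1$. Otherwise it fails on $V$ for every $g\ne1$, because these values are symmetric. Each of the events $\{X=\bx_a,G=1\}$ and $\{X=\bx_a,G\ne1\}$ has probability at least $p\omega/3$. So a fresh pair $(G,Z)$ violates \eqref{eq:ip} with probability at least $p\omega/12$.

It follows that $(\eps,\delta')$-information privacy forces $\PP(a\in T)\le12\delta'/(p\omega)$. This is at most $1/8$ if $\delta'\le cp/(s^2K)$ and the absolute constant $c$ is small enough. The contradiction above then applies, and monotonicity of $\Psi$ gives part (ii).

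\section{Proof of Proposition~\ref{prop:coin}}\label{app:coin}

Work outside the two events of Lemma~\ref{lem:conc}, with $u=\Lambda/\nmin$. For $a,b,f\ge0$,
\[
\Big|\sqrt{(1-\rho)a+f}-\sqrt{(1-\rho)b+f}\Big|\le|\sqrt a-\sqrt b| .
\]
So \eqref{eq:conc} holds for $Q_\rho$ with radius $\Delta_Q$. Privacy and Lemma~\ref{lem:margin} follow as before. The bound \eqref{eq:util} also holds, because $Q_\rho$ is a mixture of two members of $\cQ$.

Let $Q$ attain $\cE^*(\eps)$. From \eqref{eq:radius}, $\Delta_Q(\bz)^2\le sKu$. Put $\rho=16K^s\sqrt{sKu}/\eps$. The claim is trivial if $\rho>1$. Otherwise Lemma~\ref{lem:margin}, with $\eps_0=\eps$ and $f=\rho K^{-s}$, shows that $Q_\rho$ is feasible. The excess error is therefore at most $\rho+2\sqrt{K^su}\le18K^s\sqrt{sKu}/\eps$.

\section{Proof of Proposition~\ref{prop:risk}}\label{app:risk}

Let $\hat d$ be the total variation distance between $\hat p_{Z|G}(\cdot\mid1)$ and $\hat p_{Z|G}(\cdot\mid-1)$. Consider the function on $\cZ^s$ that equals $v$ where the first of these is larger, and $-v$ elsewhere. It can be written as $\langle w,\Phi(\cdot)\rangle$ with $\|w\|^2\le v^2K^s/\sigma$. Substituting this $w$ in \eqref{eq:npo} and using Jensen's inequality gives
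\[
2\theta\le(1+\hat d)\phi(v)+(1-\hat d)\phi(-v)+\lambda_nv^2K^s/\sigma .
\]
So $\hat d$ is at most the first term in \eqref{eq:tv}. Summing \eqref{eq:radius} gives $\sum_\bz\Delta_Q(\bz)^2\le sK^s\Lambda/\nmin$. By \eqref{eq:conc} and the Cauchy--Schwarz inequality, each empirical conditional law is within $\sqrt{sK^s\Lambda/\nmin}$ of the true one in total variation. This proves \eqref{eq:tv}.

To deduce \eqref{eq:old}, we may assume $\theta\le\phi(0)$, since otherwise \eqref{eq:npo} is infeasible. We may also assume $d_0<1$, since otherwise the budget is infinite. By \eqref{eq:calib} with $q=(1+d_0)/2$, the infimum there is at most $\theta-\delta$. Hence some $v$ satisfies
\[
\phi(v)+\phi(-v)-2\theta+\delta\le d_0\big(\phi(-v)-\phi(v)\big),
\]
with both values of $\phi$ finite. The left side is positive by convexity, so $\phi(-v)>\phi(v)$. Now \eqref{eq:tv} gives $d(Q)\le d_0$ as soon as
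\[
\lambda_nv^2K^s/\sigma+2\big(\phi(-v)-\phi(v)\big)\sqrt{sK^s\Lambda/\nmin}\le\delta .
\]
For large $n$, this condition holds with probability at least $1-\delta/2$.

Finally, \cite[Proposition~1(ii)]{STH} states that, under the common support assumption, if every test for $G$ has average Type I and Type II error at least $\theta'\in[0,1/2]$, then $Q$ is private with budget $\log\big(c_Q/(c_Q+2\theta'-1)_+\big)$. The least average error is $(1-d(Q))/2$. Taking $\theta'=(1-d_0)/2$ gives \eqref{eq:old}.

\begin{thebibliography}{15}
\bibitem{CF} F. du Pin Calmon and N. Fawaz, ``Privacy against statistical inference,'' in \emph{Proc. Allerton Conf. on Communication, Control, and Computing}, 2012.
\bibitem{STH} M. Sun, W. P. Tay, and X. He, ``Towards information privacy for the Internet of Things,'' arXiv:1611.04254.
\bibitem{NWJ} X. Nguyen, M. J. Wainwright, and M. I. Jordan, ``Nonparametric decentralized detection using kernel methods,'' \emph{IEEE Trans. Signal Process.}, vol. 53, 2005.
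\bibitem{STa} M. Sun and W. P. Tay, ``On the relationship between inference and data privacy in decentralized IoT networks,'' arXiv:1811.10322.
\bibitem{STb} M. Sun and W. P. Tay, ``Decentralized detection with robust information privacy protection,'' arXiv:1808.10082.
\bibitem{WT} C. X. Wang and W. P. Tay, ``On the relationship between information-theoretic privacy metrics and probabilistic information privacy,'' arXiv:2301.08401.
\bibitem{DWCS} M. Diaz, H. Wang, F. P. Calmon, and L. Sankar, ``On the robustness of information-theoretic privacy measures and mechanisms,'' arXiv:1811.06057.
\bibitem{LG} M. Lopuha\"a-Zwakenberg and J. Goseling, ``The privacy-utility tradeoff of robust local differential privacy,'' arXiv:2101.09139.
\bibitem{GSOS} L. Grosse, S. Saeidian, T. J. Oechtering, and M. Skoglund, ``Privacy mechanism design based on empirical distributions,'' arXiv:2509.22428.
\bibitem{DKLS} M. Diaz, P. Kairouz, J. Liao, and L. Sankar, ``Theoretical guarantees for model auditing with finite adversaries,'' arXiv:1911.03405.
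\bibitem{FARE} N. Jovanovi\'c, M. Balunovi\'c, D. I. Dimitrov, and M. Vechev, ``FARE: Provably fair representation learning with practical certificates,'' arXiv:2210.07213.
\bibitem{Oka} M. Okamoto, ``Some inequalities relating to the partial sum of binomial probabilities,'' \emph{Ann. Inst. Statist. Math.}, vol. 10, pp. 29--35, 1959.
\bibitem{War} S. L. Warner, ``Randomized response: A survey technique for eliminating evasive answer bias,'' \emph{J. Amer. Statist. Assoc.}, vol. 60, 1965.
\bibitem{Tsy} A. B. Tsybakov, \emph{Introduction to Nonparametric Estimation}. Springer, 2009.
\bibitem{CG} B. Chor and O. Goldreich, ``Unbiased bits from sources of weak randomness and probabilistic communication complexity,'' \emph{SIAM J. Comput.}, vol. 17, 1988.
\end{thebibliography}

\end{document}
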